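# Failures, Crowding and Herding in a Population of Foraging Automata

Claude

*Autonomous unpublished manuscript*

A bee that follows the failures strategy of Thuijsman, Peleg, Amitai & Shmida (1995) leaves a patch after $r$ consecutive empty flowers. We ask whether a population of such bees settles down when crowding makes flowers less likely to be full. We consider a continuum of identical bees that move simultaneously on a strongly connected network of patches, with too little nectar to satisfy them all. If adding bees to a patch never lowers its total harvest, then for every $r\ge2$ the population converges exponentially fast, from every initial state, to a unique equilibrium. For success probabilities $\min\{1,(y/x)^m\}$, where $x$ is the mass of bees in a patch and $y$ its supply, we find two exact thresholds for each $r\ge2$. The population converges from every state in every environment if and only if $m\le1$. The equilibrium is locally stable in every environment if and only if $m\le(2r+1)/(r+2)$. Between these thresholds a stable equilibrium can coexist with a herd that flies back and forth forever.

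## 1. Introduction

Many models of foraging in groups concern the following situation:

> A large number of animals feed in a few patches. The more animals there are in a patch, the less each of them finds. No animal can observe the supplies or count its competitors, and each decides when to move on from its own recent luck.

The usual prediction is the Ideal Free Distribution (IFD: Fretwell & Lucas, 1969), at which no animal can gain by moving. Thuijsman *et al.* (1995) proposed two simple rules by which bees might achieve it. One is the *failures strategy* $A(r,s)$: abandon the yellow patch after $r$ empty flowers in a row, and the blue patch after $s$. Their Theorem 3.5 gives conditions under which a continuum of such bees has a stationary state that is ideal free, while each bee also obeys the Matching Law. They point out that this does not show how the state is reached.

We ask whether the bees get there. There is reason for doubt, because a count of failures is a delayed signal. Bees that enter a crowded patch together tend to fail together and leave together, and they then crowd the next patch.

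The answer depends on what crowding does to the *total* harvest of a patch. If that harvest never decreases with the number of visitors, then the population converges, provided that in some patch a bee tolerates at least one failure. This holds for any number of patches and any irreducible rule for choosing the next one. The proof uses a distance between populations that the failures strategy cannot increase.

To describe stronger crowding we use the interference law of Hassell & Varley (1969) and Sutherland (1983), truncated so as to be a probability. When a mass $x$ of bees is present in patch $i$, a flower there is full with probability

$$P_i(x)=\min\{1,(y_i/x)^m\},\qquad m>0,\quad y_i>0,\quad \textstyle\sum_i y_i<1, \tag{1}$$

with $P_i(0)=1$. The case $m=1$ is *equal sharing* of a supply $y_i$. An *environment* consists of the patches, their supplies and the rule for choosing the next patch. For bees that leave every patch after $r\ge2$ consecutive failures we prove the following.

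(a) The population converges from every initial state in every environment if and only if $m\le1$ (Theorems 2.4 and 3.1).

(b) The equilibrium is locally asymptotically stable in every environment if and only if $m\le(2r+1)/(r+2)$ (Theorems 3.4 and 3.5).

Thus patience raises the threshold for small disturbances, although never to 2, and it leaves the threshold for large disturbances unchanged.

Section 2 treats convergence, the IFD and finite populations. Section 3 treats interference. Section 4 discusses related work and the limits of the model.

## 2. The Failures Strategy in a Population

There are $k\ge2$ patches and a unit mass of bees. At each stage $t=0,1,2,\dots$ every bee visits one flower, which is either full (a success) or empty (a failure).

DEFINITION 2.1. *Let $r_1,\dots,r_k$ be positive integers and let $R$ be an irreducible stochastic $k\times k$ matrix. A bee in patch $i$ has a count $j\in\{0,\dots,r_i-1\}$. A success resets the count to 0 and a failure raises it by 1. When the count reaches $r_i$, the bee moves to patch $l$ with probability $R_{il}$ and starts there with count 0.*

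The strategy $A(r,s)$ is the case $k=2$, $(r_1,r_2)=(r,s)$, $R_{12}=R_{21}=1$. We write $\nu$ for the stationary distribution of $R$, all of whose entries are positive.

When patch $i$ holds a mass $x$, each visit succeeds with probability $P_i(x)$. We call $h_i(x)=xP_i(x)$ the *harvest*. The following two assumptions hold throughout.

(i) Each $P_i:[0,1]\to(0,1]$ is continuous and non-increasing.

(ii) Nectar is scarce: $\sum_i h_i(x_i)<1$ for every distribution $x$ of the bees over the patches.

A third assumption is used only where it is mentioned.

(iii) Each $h_i$ is non-decreasing.

The functions (1) satisfy (i) and (ii). They satisfy (iii) exactly when $m\le1$.

A *state* is a probability vector $u=(u_{ij})$, where $u_{ij}$ is the mass in patch $i$ with count $j$. Put

$$T_{ij}=\sum_{j'\ge j}u_{ij'},\qquad x_i=T_{i0},\qquad p_i=P_i(x_i),\qquad a_i=1-p_i,\qquad e_i=a_iu_{i,r_i-1}.$$

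Here $e_i$ is the mass that leaves patch $i$. The next state $u'=F(u)$ is given by

$$u'_{i0}=p_ix_i+\sum_l e_lR_{li},\qquad u'_{ij}=a_iu_{i,j-1}\quad(1\le j<r_i). \tag{2}$$

In particular $x'=x-e+eR$. An *equilibrium* is a fixed point of $F$. Define

$$g_r(a)=\frac{a^r}{1+a+\dots+a^{r-1}}.$$

This function is increasing on $[0,1]$, since $1/g_r(a)=a^{-1}+\dots+a^{-r}$ for $a>0$.

THEOREM 2.2. *There is exactly one equilibrium $u^*$. It is the state in which $u_{ij}=a_i^ju_{i0}$ for all $i,j$ and, for some $\phi>0$,*

$$x_i\,g_{r_i}(a_i)=\phi\nu_i\qquad(i=1,\dots,k). \tag{3}$$

*All its coordinates are positive, and $0<p_i^*<1$ for all $i$.*

*Proof.* Brouwer's theorem gives a fixed point. By (2), a state is fixed if and only if $u_{ij}=a_i^ju_{i0}$ and $e=eR$. The first condition gives $e_i=x_ig_{r_i}(a_i)$, and the second says that $e=\phi\nu$ with $\phi\ge0$. If $\phi=0$, then $x_ia_i=0$ for all $i$, contrary to (ii). Hence $\phi$ and all $x_i$ and $a_i$ are positive.

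The function $x\mapsto xg_{r_i}(1-P_i(x))$ is non-decreasing, and strictly increasing where it is positive. Two equilibria with $\phi\le\hat\phi$ therefore satisfy $x_i\le\hat x_i$ for all $i$. Both have total mass 1, so they coincide. □

Uniqueness does not imply convergence. Take $A(1,1)$ with equal sharing. On the interval $y_1\le x_1\le1-y_2$, eqn (2) reads $x_1'=1+y_1-y_2-x_1$, so every point other than the midpoint has period 2. We shall see that this oscillation disappears for every other $A(r,s)$.

### A DISTANCE BETWEEN POPULATIONS

We compare two states by the mass that must be pushed forward along the counts to turn one into the other. For a real vector $v=(v_{ij})$, indexed by $1\le i\le k$ and $1\le j\le r_i$, define

$$v_{i0}=\sum_l\tilde R_{il}\,v_{l,r_l},\qquad \tilde R_{il}=\nu_lR_{li}/\nu_i, \tag{4}$$

$$(Lv)_{ij}=\nu_i(v_{ij}-v_{i,j+1})\qquad(0\le j<r_i).$$

The matrix $\tilde R$ is stochastic and irreducible. The coordinates of $Lv$ add up to

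$$\sum_i\nu_i(v_{i0}-v_{i,r_i})=0. \tag{5}$$

If $Lv=0$, then $v$ is constant within each patch, and these constants form a vector fixed by $\tilde R$. So the kernel of $L$ consists of the constant vectors. Counting dimensions, we see that $L$ maps onto the space of vectors with sum zero. Hence

$$\|Lv\|=\max v-\min v$$

defines a norm on that space.

Let $u$ and $\hat u$ be two states with $u-\hat u=Lv$. Summing over counts gives

$$T_{ij}-\hat T_{ij}=\nu_i(v_{ij}-v_{i,r_i})\qquad(0\le j<r_i). \tag{6}$$

We claim that $F(u)-F(\hat u)=Lv'$, where

$$v'_{ij}=v_{i,r_i}+\frac{a_iT_{i,j-1}-\hat a_i\hat T_{i,j-1}}{\nu_i}\qquad(1\le j\le r_i). \tag{7}$$

Indeed, for $1\le j<r_i$ we get $(Lv')_{ij}=a_iu_{i,j-1}-\hat a_i\hat u_{i,j-1}$, as (2) requires. Also $v'_{i,r_i}=v_{i,r_i}+(e_i-\hat e_i)/\nu_i$, so the coordinates of $Lv'$ in patch $i$ add up to

$$(x_i-\hat x_i)-(e_i-\hat e_i)+\sum_l(e_l-\hat e_l)R_{li}=x_i'-\hat x_i'.$$

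The coordinate $j=0$ is therefore correct as well.

LEMMA 2.3. *Under (iii), $v'=Mv$ for a stochastic matrix $M$ that depends on $u$ and $\hat u$. Consequently $\|F(u)-F(\hat u)\|\le\|u-\hat u\|$ for all states $u,\hat u$.*

*Proof.* Fix a patch and drop its index. Exchanging the two states only changes the signs of $v$ and $v'$, so in this patch we may assume $x\ge\hat x$. Put

$$\lambda_j=\hat T_{j-1}\,\frac{\hat p-p}{x-\hat x}\qquad(1\le j\le r),$$

with $\lambda_j=0$ if $x=\hat x$. Then

$$aT_{j-1}-\hat a\hat T_{j-1}=a(T_{j-1}-\hat T_{j-1})+\lambda_j(x-\hat x).$$

By (6) and (7),

$$v_j'=a\,v_{j-1}+\lambda_jv_0+(p-\lambda_j)v_r. \tag{8}$$

The three weights add up to 1. By (i) we have $0\le\lambda_j\le\lambda_1$. If $x>\hat x$, then (iii) gives

$$p-\lambda_1=\frac{h(x)-h(\hat x)}{x-\hat x}\ge0. \tag{9}$$

So the weights are non-negative. By (4), $v_0$ is itself an average of coordinates of $v$. □

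THEOREM 2.4. *Assume (iii). Suppose that in at least one patch either $r_i\ge2$, or the difference quotients of $h_i$ are bounded below by a positive constant. Then there are $C<\infty$ and $\gamma\in(0,1)$ such that*

$$\|F^t(u)-u^*\|\le C\gamma^t\,\|u-u^*\|$$

*for every state $u$ and every $t\ge0$.*

*Proof.* Apply Lemma 2.3 to the states $F^t(u)$ and $u^*$, and call the resulting matrix $M_t$. We bound some entries of $M_t$ from below, uniformly in $u$ and in $t\ge1$.

The weight $a$ in (8) belongs to the state with more bees in the patch, so it is at least $a_i^*>0$. Hence the entry from $(i,j)$ to $(i,j-1)$ is at least $a_i^*$ for $j\ge2$, and the entry from $(i,1)$ to $(l,r_l)$ is at least $a_i^*\tilde R_{il}$. These entries form a strongly connected graph.

Next we find a positive diagonal entry. Let $\eta=\min_iP_i(1)>0$. By (2),

$$u'_{i0}\ge\eta\,\bigl(x_i+(eR)_i\bigr)\ge\eta\,x_i'.$$

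So in every state in the image of $F$, at least a fraction $\eta$ of each patch has count 0. For $t\ge1$ this applies to both of our states. In a patch with $r\ge2$ it gives $\lambda_r\le(1-\eta)\lambda_1\le(1-\eta)p$, and hence $p-\lambda_r\ge\eta^2$. Under the alternative hypothesis, $p-\lambda_r$ is bounded below by (9), or by $\eta$ when $x=\hat x$. In either case one fixed diagonal entry of $M_t$ is bounded away from 0.

Thus all $M_t$ with $t\ge1$ dominate a single primitive non-negative matrix. It follows that there are $K$ and $\epsilon\in(0,1)$, independent of $u$, such that every entry of the stochastic matrix $M_{K-1}\cdots M_1$ is at least $\epsilon$. Such a matrix multiplies $\max v-\min v$ by at most $1-\epsilon$, and $M_0$ does not increase this quantity. Therefore

$$\|F^K(u)-u^*\|\le(1-\epsilon)\|u-u^*\|\quad\text{for all }u. \tag{10}$$

Iterate (10), and use Lemma 2.3 for the remaining stages. □

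### THE IDEAL FREE DISTRIBUTION

Theorem 3.5 of Thuijsman *et al.* (1995) concerns $A(r,s)$ and nectar supplies $y>b$ with $ys>br$. It states that there are $p,q\in(0,1)$ with

$$\frac yb=\frac{g_s(1-q)}{g_r(1-p)}=\frac pq. \tag{11}$$

The bees' critical levels, which separate full flowers from empty ones, are to be such that $p$ and $q$ are the success probabilities when the bees are distributed as $y$ to $b$. The dependence on crowding is otherwise left open.

COROLLARY 2.5. *Let $(r,s)\ne(1,1)$ and let $p,q\in(0,1)$ satisfy (11). Let $P_1,P_2$ satisfy (i) and (iii), with $P_1(y/(y+b))=p$ and $P_2(b/(y+b))=q$. Then from every initial state the distribution of the bees converges exponentially fast to the proportions $y:b$. Each bee almost surely divides its visits in the long-run ratio $p:q$.*

*Proof.* Let $x^*=(y,b)/(y+b)$. Every distribution has $x_i\ge x_i^*$ for some $i$, so (ii) holds. Equation (11) gives (3), and Theorem 2.4 applies.

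The transition matrices of a single bee differ from their irreducible limit by a summable amount. From a late enough stage on, the bee can therefore be coupled to agree forever with the limiting Markov chain, with probability as close to 1 as we like. That chain has stationary distribution $u^*$, and $x_1^*/x_2^*=p/q$. □

The hypotheses hold, for example, if each patch hands out its supply in portions of a fixed size: $P_1(x)=\min\{1,y/(c_1x)\}$ with $c_1=(y+b)/p$, and similarly for $P_2$.

The corollary needs critical levels that are tuned to the supplies. Suppose instead that all full flowers are worth the same, so that the IFD means that every bee is in a patch of maximal success probability. Patient bees then come close to the IFD without any tuning.

THEOREM 2.6. *If $r_i=r$ for all $i$, then*

$$\max_lp_l^*-\sum_ix_i^*p_i^*\le\frac{2}{r+1}\,\log\frac1{\min_l\nu_l}.$$

*Proof.* Omit the stars. The function

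$$\frac{a^{(r+1)/2}}{g_r(a)}=\sum_{j=1}^r\cosh\Bigl(\bigl(j-\tfrac{r+1}2\bigr)\log a\Bigr)$$

is non-increasing on $(0,1]$. Let $l$ be a best patch, so that $a_l\le a_i$ for all $i$. By (3),

$$\frac{x_i}{\nu_i}=\frac{x_l}{\nu_l}\,\frac{g_r(a_l)}{g_r(a_i)}\le\frac1{\nu_l}\Bigl(\frac{a_l}{a_i}\Bigr)^{(r+1)/2}\le\frac1{\nu_l}\,e^{-(r+1)(p_l-p_i)/2}.$$

Take logarithms, average with the weights $x_i$, and use $\sum_ix_i\log(x_i/\nu_i)\ge0$. □

The order $1/r$ cannot be improved. Take $A(r,r)$ with equal sharing and $y_1>y_2$. Then (3) becomes $a_i^{-r}=1+2y_i/\phi$. Hence $p_1>y_1+y_2>p_2$, the middle term being the average success probability, and the richer patch is always underused. As $r\to\infty$ we get $\phi\to0$ and $(a_2/a_1)^r\to y_1/y_2$, so that

$$r(p_1-p_2)\to(1-y_1-y_2)\log(y_1/y_2).$$

### FINITELY MANY BEES

Now let there be $n$ bees, each of mass $1/n$. Given the current state, they succeed and choose new patches independently, with the probabilities specified above. Let $U(t)$ be the random state at stage $t$.

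THEOREM 2.7. *Under the hypotheses of Theorem 2.4 there are $C<\infty$ and $\gamma\in(0,1)$ such that, for all $n$, all $t$ and all initial states,*

$$\mathbb E\,\|U(t)-u^*\|\le C\,(\gamma^t+n^{-1/2}).$$

*Proof.* Given $U(t)$, the vector $U(t+1)$ is an average of $n$ independent random unit vectors and has mean $F(U(t))$. Its mean squared Euclidean distance from this mean is at most $1/n$. By equivalence of norms, $\mathbb E\|U(t+1)-F(U(t))\|\le C'n^{-1/2}$. Lemma 2.3 and (10) now give

$$\mathbb E\|U(t+K)-u^*\|\le(1-\epsilon)\,\mathbb E\|U(t)-u^*\|+KC'n^{-1/2}.$$

Iterating this inequality proves the claim. □

## 3. Interference

We now drop (iii), so that a crowd may have fewer successes in total than a small group. The bees can then form a herd. Almost every member of the herd fails at every visit, so the members leave together. The few that stay behind do so well that they are still there when the herd returns, and they rejoin it.

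THEOREM 3.1. *Consider any strategy $A(r_1,r_2)$ and the functions (1) with $m>1$. Suppose that $y_i<\frac12r_i^{-1/(m-1)}$ for $i=1,2$, and that initially $u_{10}\ge1-y_2$. Then patch 1 holds a mass of at least $1-y_2$ for $r_1$ stages, patch 2 holds a mass of at least $1-y_1$ for the next $r_2$ stages, and so on forever. In particular, the population does not converge.*

*Proof.* A bee that starts in patch 1 with count 0 is still there at stages $0,\dots,r_1-1$. At these stages $x_1\ge1-y_2>\frac12$ and $x_2\le y_2$. So every visit to patch 2 succeeds and no bee leaves it. At stage $r_1$ all bees in patch 2 have count 0.

A bee that is in patch 1 at stage $r_1$ has been there throughout and has had at least one success. Therefore

$$x_1(r_1)\le\sum_{t=0}^{r_1-1}h_1(x_1(t))\le r_1\,2^{m-1}y_1^m<y_1.$$

Hence $u_{20}>1-y_1$ at stage $r_1$. Repeat the argument with the patches exchanged. □

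Together with Theorem 2.4 this proves statement (a) of the Introduction.

The herd does not depend on success being certain in a nearly empty patch. The proof shows that $F^{r_1+r_2}$ maps the compact set $\{u_{10}\ge1-y_2\}$ into its relative interior. By uniform continuity, a majority of the bees still alternates forever when the $P_i$ are replaced by any sufficiently close functions, in the uniform norm.

### SMALL DISTURBANCES

Suppose that each $P_i$ is continuously differentiable near $x_i^*$. Define the *interference* in patch $i$ as

$$m_i=-x_i^*P_i'(x_i^*)/P_i(x_i^*)\ge0.$$

For the functions (1) we have $m_i=m$, since $p_i^*<1$.

Consider one patch at equilibrium, and omit its index and the stars. Write

$$[l]=1+a+\dots+a^{l-1},\qquad \theta_j=T_j/x=a^j[r-j]/[r].$$

Linearizing (7) at $u^*$, with the help of (6), gives

$$v_j'=v_r+a(v_{j-1}-v_r)+mp\,\theta_{j-1}(v_0-v_r)\qquad(1\le j\le r). \tag{12}$$

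These equations for all patches, together with (4), define a matrix $M^*$ that fixes the constant vectors. The derivative of $F$ at $u^*$ is conjugate, by $L$, to the action of $M^*$ on vectors modulo constants.

Suppose that $M^*v=zv$ with $z\ne0$. Put $w=1/z$ and $d_j=v_j-v_r$. Then (12) becomes

$$d_j=aw\,d_{j-1}+mpw\,\theta_{j-1}d_0-(1-w)v_r. \tag{13}$$

Solving this recursion gives $d_r=Nd_0-Dv_r$, where

$$D=(1-w)\sum_{l=0}^{r-1}(aw)^l,\qquad N=(aw)^r+\frac{mp\,a^{r-1}}{[r]}\sum_{l=1}^r[l]\,w^l.$$

The requirement $d_r=0$ therefore reads

$$(D+N)\,v_r=N\,v_0. \tag{14}$$

In words, a patch multiplies an oscillation of its arrivals by $N/(D+N)$ and passes it on in its departures. The next two lemmas show when every oscillation is damped.

LEMMA 3.2. *Let $|w|=1$ and $w\ne1$. Put $W=w+\dots+w^r$, $J=\operatorname{Re}W$, $\Phi=|W|^2$, $\rho=a^r$ and $\beta=(1+\rho)/(2a[r])$. Then*

$$|D+N|^2-|N|^2=2p\rho\,\frac{|1-w|^2}{|1-aw|^2}\,\Psi, \tag{15}$$

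*where*

$$\Psi=\frac{(1-\rho)(1+a\rho)}{2p\rho}-J+m\Bigl(J+\frac{1-\rho}2-\beta\Phi\Bigr).$$

*Proof.* Put $\zeta=w^r$, $\kappa=1-\operatorname{Re}\zeta$ and $\Delta=|1-\rho\zeta|^2=(1-\rho)^2+2\rho\kappa$. We have

$$W=\frac{w(1-\zeta)}{1-w},\qquad \operatorname{Re}\frac w{1-w}=-\frac12,\qquad \frac w{(1-w)^2}=-\frac1{|1-w|^2}.$$

Hence $\Phi=2\kappa/|1-w|^2$, and

$$\operatorname{Re}\frac W\zeta=J+\kappa,\qquad \operatorname{Re}\frac W{1-w}=-\frac\Phi2,\qquad \operatorname{Re}\frac W{\zeta(1-w)}=\frac\Phi2.$$

Let

$$\chi=\frac{1-aw}{1-w}=1+\frac{pw}{1-w}=a+\frac p{1-w}.$$

Then $D=(1-\rho\zeta)/\chi$, so $\Delta/D=\chi(1-\rho/\zeta)$. The last two expressions for $\chi$ give, respectively,

$$\Delta\operatorname{Re}(\zeta/D)=(1-\rho)(1-p/2)-\kappa-pJ,$$

$$\Delta\operatorname{Re}(W/D)=a(1-\rho)J-a\rho\kappa-p(1+\rho)\Phi/2.$$

Since $p[l]=1-a^l$, we can write

$$N=\rho\zeta+\frac{m\rho}{a[r]}\Bigl(W-\frac{aw}{1-w}D\Bigr).$$

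On substituting, the terms in $\kappa$ cancel and we obtain

$$\Delta\Bigl(\frac12+\operatorname{Re}\frac ND\Bigr)=\frac{(1-\rho)(1+a\rho)}2-p\rho J+\frac{m\rho}{a[r]}\Bigl(a(1-\rho)\Bigl(J+\frac{1-\rho}2\Bigr)-\frac{p(1+\rho)}2\Phi\Bigr).$$

The right-hand side equals $p\rho\Psi$. Multiplying by $2|D|^2/\Delta=2/|\chi|^2$ gives (15). □

Define

$$m^*(r)=\frac{2r+1}{r+2}.$$

LEMMA 3.3. *Let $0\le m\le m^*(r)$, with $m<1$ if $r=1$. Then $\Psi>0$ for all $p\in(0,1)$ and all $w\ne1$ on the unit circle.*

*Proof.* Write

$$\Psi=(\Gamma_0-m\Gamma_1)+\bigl(m\beta(r^2-\Phi)-(m-1)(r-J)\bigr), \tag{16}$$

where

$$\Gamma_0=\frac{(1-\rho)(1+a\rho)}{2p\rho}-r,\qquad \Gamma_1=\beta r^2-r-\frac{1-\rho}2.$$

We show that the first bracket in (16) is positive and the second is non-negative. Both steps use the numbers $Q_j=1^2+\dots+j^2$ and the identity

$$r(1+\rho)-2a[r]=(1-\rho)+\sum_{l=1}^{r-1}(1-a^l)(1-a^{r-l}). \tag{17}$$

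*The first bracket.* The inequality of the arithmetic and geometric means gives $[l]\ge l\,a^{(l-1)/2}$, strictly for $l\ge2$. Hence

$$\Gamma_0=\sum_{l=1}^r\frac{(1-a^l)^2}{2a^l}\ge\frac{p^2}{2a}\,Q_r, \tag{18}$$

strictly if $r\ge2$. From (17) and $r-a[r]=p\sum_{l=1}^r[l]$ we get

$$\Gamma_1=\frac{p^2}{2a}\Bigl(\sum_{l=1}^r[l]+\frac r{[r]}\sum_{l=1}^{r-1}[l][r-l]\Bigr).$$

Let $X$ be the count of a random bee in the patch, so that $\Pr(X=j)=a^j/[r]$ for $0\le j<r$. Since $[l]/l$ decreases in $l$, we have $\Pr(X\ge j)=\theta_j\ge a^j(r-j)/r$. Thus

$$\sum_{l=1}^r[l]=\sum_{j=0}^{r-1}(r-j)a^j\le r\,\mathbb E(X+1).$$

Collecting powers of $a$ also gives

$$\frac1{[r]}\sum_{l=1}^{r-1}[l][r-l]=\mathbb E\bigl((X+1)(r-1-X)\bigr).$$

Together these yield $\Gamma_1\le\frac{p^2}{2a}\,r\,\mathbb E\bigl((X+1)(r-X)\bigr)$.

The function $(j+1)(r-j)$ is symmetric about $(r-1)/2$ and decreases with the distance from that point. The symmetrized weights $a^j+a^{r-1-j}$ increase with this distance. By Chebyshev's sum inequality, the expectation is at most its value for uniform $X$, which is $(r+1)(r+2)/6$. So

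$$\Gamma_1\le\frac{p^2}{2a}\,\frac{r(r+1)(r+2)}6=\frac{p^2}{2a}\,\frac{Q_r}{m^*(r)}.$$

With (18) and the hypothesis on $m$, this gives $\Gamma_0-m\Gamma_1>0$.

*The second bracket.* By symmetry we may assume that $w$ has argument $\omega\in(0,\pi]$. Put $c_l=1-\cos l\omega$ and $S_j=c_1+\dots+c_j$. We claim that $S_j/Q_j$ is non-increasing in $j$. It suffices to show that $c_j/j^2\le S_{j-1}/Q_{j-1}$ for $j\ge2$.

If $j\omega\le2\pi$, this holds because $c_l/l^2=2(\sin(l\omega/2)/l)^2$ decreases for $1\le l\le j$. If $j\omega>2\pi$, then $\sin(\omega/2)\ge\omega/\pi>2/j$, and so

$$S_{j-1}=j-\frac12-\frac{\sin((j-\frac12)\omega)}{2\sin(\omega/2)}\ge\frac{3j}4-\frac12>\frac{2(j-1)}3\ge\frac{2Q_{j-1}}{j^2}\ge\frac{c_jQ_{j-1}}{j^2}.$$

This proves the claim.

Now $r-J=S_r$ and $r^2-\Phi=2\sum_{j<r}S_j$, while $\sum_{j<r}Q_j=r^2(r^2-1)/12$. The claim therefore gives

$$r^2-\Phi\ge\frac{r(r-1)}{2r+1}\,(r-J).$$

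By (17), $\beta\ge1/r$. So the second bracket in (16) is at least

$$(r-J)\Bigl(m\,\frac{r-1}{2r+1}-m+1\Bigr)=(r-J)\Bigl(1-\frac m{m^*(r)}\Bigr)\ge0.\qquad\square$$

THEOREM 3.4. *Let each $P_i$ be continuously differentiable near $x_i^*$. Suppose that $m_i\le m^*(r_i)$ in every patch, with strict inequality where $r_i=1$. Then $u^*$ is locally asymptotically stable, for every irreducible $R$.*

*Proof.* We must show that all eigenvalues of $M^*$ modulo constants lie inside the unit circle. In (12), replace each $m_i$ by $\tau m_i$ with $0\le\tau\le1$, keeping everything else fixed. For $\tau=0$ the matrix is stochastic and irreducible, and it has a positive diagonal entry, so the assertion holds. By continuity of eigenvalues, it suffices to exclude eigenvalues on the unit circle for every $\tau$.

First let $M^*v=zv$ with $|z|=1$ and $z\ne1$. Lemmas 3.2 and 3.3 give $|D+N|>|N|$ in every patch. By (14) there is $\sigma<1$ with $|v_{i,r_i}|\le\sigma|v_{i0}|$ for all $i$. Each $v_{i0}$ is an average of the numbers $v_{l,r_l}$, so all these numbers vanish. Then (13) gives $v=0$.

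An eigenvalue 1 modulo constants means that $M^*v=v+c\mathbf 1$ for some number $c$ and some non-constant $v$. In that case (12) gives

$$d_j=a\,d_{j-1}+\tau mp\,\theta_{j-1}d_0-c$$

in each patch. Since $d_r=0$, we get $d_0=c[r]/N(1)$, where $N(1)>0$ is the value of $N$ at $w=1$. By (5) this forces $c=0$. Then all $d_j$ vanish, so $Lv=0$ and $v$ is constant, a contradiction. □

THEOREM 3.5. *Let $r\ge1$ and $m>m^*(r)$. Arrange $k$ patches in a ring, with $R_{i,i+1}=1$ (indices modulo $k$), $r_i=r$, and the functions (1) with a common supply $y$. For every sufficiently large $k$, the equilibrium is unstable for all sufficiently small $y$.*

*Proof.* By symmetry $x_i^*=1/k$ and $p=(ky)^m$, so small $y$ means small $p$. Equation (4) reads $v_{i0}=v_{i-1,r}$. Let $w_0$ be the point of the unit circle with argument $\omega=2\pi/(kr)$, and let $\xi=w_0^r$, a $k$th root of unity. Put $G(w,p)=N/(D+N)$.

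Suppose that $G(w,p)=\xi$ and $w\neq0$. Then $v_r=1$ and $v_0=1/\xi$ satisfy (14). Define $v_1,\dots,v_{r-1}$ by (13). The vector $v_{ij}=\xi^iv_j$ is an eigenvector of $M^*$ with eigenvalue $1/w$.

The function $G$ is analytic near $(w_0,0)$, and $G(w,0)=w^r$. By the implicit function theorem, the equation $G(w,p)=\xi$ has an analytic solution $w(p)$ with $w(0)=w_0$. At $p=0$ we have $D+N=1$, so (15) gives

$$|G(w_0,p)|^2=1-2p\Psi_0+O(p^2),\qquad \Psi_0=r-J+m(J-\Phi/r),$$

where $J$ and $\Phi$ are evaluated at $w_0$. Expanding $\log|G(w(p),p)|=0$ to first order yields

$$\log|1/w(p)|=-p\,\Psi_0/r+O(p^2). \tag{19}$$

Finally, as $\omega\to0$,

$$J=r-\frac{r(r+1)(2r+1)}{12}\,\omega^2+O(\omega^4),\qquad \Phi=r^2-\frac{r^2(r^2-1)}{12}\,\omega^2+O(\omega^4),$$

and hence

$$\Psi_0=\frac{r(r+1)}{12}\bigl(2r+1-m(r+2)\bigr)\,\omega^2+O(\omega^4).$$

This is negative for large $k$. By (19), $M^*$ then has an eigenvalue of modulus greater than 1 for all small $p>0$. It remains an eigenvalue modulo constants, so $u^*$ is unstable. □

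Theorems 3.4 and 3.5 prove statement (b) of the Introduction.

With somewhat stronger interference, two patches are enough for instability. For $k=2$ we have $J=-1$ and $\Phi=1/\sin^2(\pi/2r)$. By (19), the equilibrium of $A(r,r)$ on two equal and sufficiently poor patches is unstable whenever

$$m>\frac{r+1}{1+1/\bigl(r\sin^2(\pi/2r)\bigr)}.$$

The right-hand side equals $1$, $3/2$ and $12/7$ for $r=1,2,3$. It is always less than $\pi^2/4$, which is its limit.

Theorems 3.1 and 3.4 can apply to the same environment. For example, take $A(3,3)$, $m=4/3$ and $y_1=y_2=1/60$. Since $m<m^*(3)=7/5$, a population that starts near the equilibrium settles with half of the bees in each patch. Since $1/60<1/54$, a population released in one patch with count 0 never settles, and at least $59/60$ of the bees are in the same patch at every stage.

## 4. Discussion and Related Literature

### REACHING THE IDEAL FREE DISTRIBUTION

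The closest earlier work is Thuijsman *et al.* (1995). The failures strategy and the two-patch form of (3) are theirs. They obtain convergence for their other rule, $\epsilon$-sampling, by means of a potential function and the assumption that bees move one at a time. Both rules are also the subject of a thesis by Gubbels (2008). We know of no earlier convergence theorem or stability threshold for populations using general failures strategies.

In migration models such as those of Cressman & Křivan (2006), movement is determined by the current densities, so the delay studied here does not arise. Wilkerson (2026) describes another fixed rule under which a swarm approximates the IFD, together with a coarse mean-field equation. The underuse of the richer patch found after Theorem 2.6 has the same direction as the bias in the experiments reviewed by Kennedy & Gray (1993).

### POPULATIONS WITH COUNTERS

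Agents that count consecutive failures also occur in back-off protocols for communication networks. Benaïm & Le Boudec (2008) stress that the unique fixed point of a mean-field model need not attract. Cho *et al.* (2012) prove convergence for a back-off model under a bound on the attempt rates, and they give an oscillating example. For neurons described by the time since their last discharge, Pakdaman *et al.* (2010) obtain convergence under weak coupling and find oscillations under stronger coupling.

Those models have different transition rules. In Theorem 2.4 the condition on crowding does not become stricter as the counters grow longer or the network grows larger. By Theorem 3.1 it cannot be weakened within the family (1), for any $A(r,s)$.

### CUMULATIVE FLOWS

The general tools behind Lemma 2.3 are known. Cumulative counts are a standard description of road traffic (Newell, 1993). Order-preserving maps that commute with translations are non-expansive (Crandall & Tartar, 1980). Angeli & Sontag (2008) prove convergence for translation-invariant monotone systems and apply it to chemical reactions in cumulative coordinates. The test $|N|<|D+N|$ is the string-stability criterion of car-following theory (Chandler *et al.*, 1958).

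What is specific to the failures strategy is eqn (9). Successes send bees backwards along the counts, at a rate that depends on the whole patch, and yet the one weight that could become negative is exactly the slope of the harvest. Lemma 3.3 measures how negative this weight may become before a patch can amplify oscillations.

### LIMITS OF THE MODEL

We have assumed fixed critical levels, simultaneous visits, no travel time and no accumulation of nectar. We have also assumed that all bees use the same automaton. Thuijsman *et al.* (1995) also let each bee draw its automaton at random at the start, and Lemma 2.3 does not cover such a mixed population. Whether a non-decreasing harvest still guarantees convergence there remains open.
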